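# Catastrophe by Design among Many Ranked Technologies: An Exact, Network-Independent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network effects can hold a population at an inferior technology. Leonardos, Sakos, Courcoubetis and Piliouras showed that, with two technologies and one well-mixed population of Q-learning agents, a temporary increase of the exploration rate ends such a lock-in. We determine exactly how large the increase must be for any number of technologies, and for communities that observe weighted averages of one another through an arbitrary directed, time-varying network. We assume that the payoff of a technology is a nondecreasing function of its own share. These functions are common to all communities, are ranked with a unique best one, and satisfy a scaling condition that holds for power-law network effects of any common intensity.

Each lock-in then has a critical level, given by a max–min formula in which the network does not appear. Above this level, a waiting period followed by one pulse of explicit length moves every community to the best technology. No control policy that stays at or below it can dislodge a sufficiently deep lock-in. Above the largest critical level, a pulse works from every interior initial state. For technologies that differ only in cost, we also find the exact threshold under bounded adversarial perturbations. For normalized power-law network effects, the optimal universal level is $1/(e\ln 2)\approx0.5307$.

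## 1 Introduction

A technology whose value grows with its number of users can survive long after better ones appear, because nobody gains by leaving it first [1]. Leonardos, Sakos, Courcoubetis and Piliouras [2] proposed a remedy that favors no particular option. Agents follow Q-learning, and a planner temporarily raises their exploration rate $T$, for instance through a flat tax. Their main result [2, Theorem 2] concerns two technologies in one well-mixed population. If $T$ is raised above a critical value, the dynamics are left to converge, and $T$ is then returned to zero, the efficient technology is adopted.

The proof reads off the sign of a scalar differential equation. With more technologies or more communities, three difficulties arise. The incumbent may be replaced by another inferior technology. Different communities may be locked into different technologies. Finally, in higher dimensions an equilibrium need not block a trajectory, so the bifurcation diagram need not tell us what a time-varying policy can achieve.

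**Our model.** There are $n\ge2$ technologies, and technology $i$ pays $u_i(x)=g_i(x_i)$ at the vector of shares $x$. The functions $g_i$ are nondecreasing and ranked, with technology $1$ strictly best (assumption (A1)). They also satisfy a scaling condition (A2). Both assumptions hold for the payoffs $g_i(s)=s^{\alpha-1}-\gamma_i$ of [2], for every $\alpha>1$ and all costs $\gamma_1<\gamma_2\le\dots\le\gamma_n$. The population consists of finitely many communities. Each learns at its own speed and responds to a weighted average of the communities' states, with weights that may change over time.

**Our solution: one critical level per lock-in.** For each inferior technology $k$, define

$$T_c(k)=\sup_{x:\ x_k>x_j>0\ \forall j\ne k}\ \ \min_{j\ne k}\ \frac{(u_k(x)-u_j(x))^+}{\ln(x_k/x_j)} .$$

**Theorem (informal statement of Theorem 2).** *Under (A1) and (A2), the following holds on every network.*

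- *If all communities are close enough to full adoption of a locked-in technology $k$, then a policy bounded by $\bar T$ can lead them to technology $1$ if and only if $\bar T>T_c(k)$.*
- *If $\bar T>T_c(2)$, then one pulse of height $\bar T$ and explicit finite length does so from every interior initial state.*

With two technologies, one community and $\alpha=2$, the level $T_c(2)$ is the critical value of [2], and we recover their theorem with finite phases. The idea of the proof is to treat each inferior technology separately. We bound its odds against all rivals, in all communities, by those in a single fictitious population in which it is the market leader. Payoff advantages are monotone in the odds there, and the max–min formula forces the bounds to shrink geometrically.

The formula also shows that adding inferior alternatives never raises the required control. With $n-2$ copies of one such alternative, the critical level falls like $1/\ln n$ (Proposition 1).

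**Robustness of findings.** For technologies that differ only in cost, we sharpen both robustness theorems of [2].

**Theorem (informal statement of Theorems 3 and 4).** *Suppose that the technologies differ only in cost, as in Section 2.1. If an adversary perturbs payoff differences by at most $\varepsilon<\gamma_2-\gamma_1$, the exact worst-case threshold is obtained by lowering $\gamma_2$ by $\varepsilon$. For the unperturbed payoffs $s^{\alpha-1}-\gamma_i$, the level $1/(e\ln2)$ suffices for all $n$, all costs and all $\alpha>1$, and no smaller level does.*

The second statement corrects the bound $T_c<1/2$ asserted for all $\alpha>1$ in [2, Theorem 4]. That bound is proved there for integer $\alpha$, and it fails for $2<\alpha<3$ when the cost gap is small.

**Other related work.** Hysteresis under changes of the rationality parameter was studied in [3, 4]. Yang, Piliouras and Basanta [5] turned it into a mechanism for $2\times2$ games. Leonardos and Piliouras [6] proved convergence of Q-learning in weighted potential games and analyzed catastrophes in $2\times2$ coordination games, treating selection in larger games experimentally. For network games, Hussain et al. [7] give exploration rates that suffice for convergence to a unique equilibrium. We do not need uniqueness, and our condition is also necessary. Selection along the equilibrium branch that starts at uniform play is studied in [8, 9, 10]. This is a different question from how much control is needed to leave a lock-in.

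For $\alpha=2$, our steady states are those of the multinomial choice model of Brock and Durlauf [11] and of the mean-field Potts model with external fields. Metastability in the latter is analyzed for three spins in [12] and without fields in [13], and the scale $1/\ln n$ is familiar from the case without fields. Max–min formulas for saddle-node bifurcations are due to Il'yasov [14]. Our comparison arguments follow the theory of monotone systems [15], for which pulse control and its time-optimality were developed in [16, 17]. Our networked system is not assumed to be monotone, and we prove the comparisons we need directly.

**Outline.** Sections 2 and 3 define the game and the dynamics. Section 4 treats steady states, and Section 5 presents the mechanism. Appendix A contains the robustness results and shows that (A2) cannot be dropped. The remaining proofs are in Appendix B.

## 2 Model: Population Game with Many Technologies

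The technologies are $1,\dots,n$, with $n\ge 2$. A *state* is a probability vector $x\in\mathbb R^n$, and $e_i$ denotes full adoption of $i$. A state is *interior* if all shares are positive. It is *led by* $k$ if $x_k>x_j$ for all $j\neq k$. The payoffs are $u_i(x)=g_i(x_i)$. Unless stated otherwise, we assume the following.

**(A1) Ranking.** Each $g_i$ is continuous and nondecreasing on $[0,1]$ and locally Lipschitz on $(0,1]$. Moreover, $g_1(s)>g_2(s)\ge\dots\ge g_n(s)$ for all $s\in[0,1]$.

**(A2) Scaling.** For $k\ne j$, $0<b\le a\le1$ and $1\le\lambda\le1/a$,

$$g_k(a)\ge g_j(b)\quad\Longrightarrow\quad g_k(\lambda a)-g_j(\lambda b)\ge g_k(a)-g_j(b).$$

In words, if the more popular of two technologies pays at least as much as the other, its advantage does not shrink when both shares grow in proportion.

### 2.1 Examples and Nash Equilibria

A *cost game* has $g_i=g-\gamma_i$ with $\gamma_1<\gamma_2\le\dots\le\gamma_n$. Here $g$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$, and $sg'(s)$ is nonnegative and nondecreasing. Since

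$$\lambda\frac{d}{d\lambda}\big[g(\lambda a)-g(\lambda b)\big]=\lambda a\,g'(\lambda a)-\lambda b\,g'(\lambda b)\ge0,$$

the conclusion of (A2) holds in a cost game even without its premise. A *power game* is a cost game with $g(s)=s^{\alpha-1}$ and $\alpha>1$. The normalized model of [2] is the power game with $n=2$.

Technologies may also differ in network value. Let $g_i(s)=V_is^{\alpha-1}-\gamma_i$, with costs as above and $V_1\ge\dots\ge V_n>0$. Then (A2) holds because $V_ka^{\alpha-1}-V_jb^{\alpha-1}\ge0$. For $k<j$ this follows from $a\ge b$, and for $k>j$ it follows from the premise.

By (A1), the state $e_1$ uniquely maximizes the average payoff. For $k\ge2$, the state $e_k$ is a strict Nash equilibrium exactly when $g_k(1)>g_1(0)$. We then call it a *lock-in*.

**Notation 1.** Let $\delta=\min_s(g_1(s)-g_2(s))>0$. Let $M=g_1(1)-g_n(0)$, which bounds all payoff differences. By uniform continuity, fix $\rho\in(0,1]$ such that $g_1(a)\le g_1(b)+\delta/2$ whenever $a,b\in[0,1]$ and $a\le e^\rho b$.

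Since $g_k\le g_1-\delta$ for $k\ge2$, we have

$$x_k\le e^\rho x_1\ \Rightarrow\ u_k(x)-u_1(x)\le-\delta/2,\qquad\quad x_k\le x_1\ \Rightarrow\ u_k(x)-u_1(x)\le-\delta. \tag{1}$$

## 3 Behavioral Model: Q-learning on a Network

Communities $p=1,\dots,N$ have interior states $x^p(t)$. A *network* is a family of measurable weights $w_{pq}(t)\ge0$ with $\sum_qw_{pq}(t)=1$. Community $p$ receives the payoffs of the state $m^p=\sum_qw_{pq}x^q$. Its learning rate is $r_p$, and we choose the unit of time so that all $r_p\ge1$.

The planner chooses a *schedule*, which is a bounded measurable function $T(t)\ge0$. The Q-learning dynamics are

$$\dot x_i^p=r_p\,x_i^p\Big[u_i(m^p)-\sum_lx_l^pu_l(m^p)+T(t)\sum_lx_l^p\ln\frac{x_l^p}{x_i^p}\Big].\tag{2}$$

For $n=2$, $N=1$ and $r_1=1$, these are the dynamics of [2]. Interior initial states are needed because a share equal to zero stays zero. In terms of the log-odds $\ell^p_{kj}=\ln(x_k^p/x_j^p)$, the dynamics read

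$$\dot\ell^p_{kj}=r_p\big[u_k(m^p)-u_j(m^p)-T(t)\,\ell^p_{kj}\big].\tag{3}$$

The right side is locally Lipschitz in the log-odds and grows at most linearly. Hence there is a unique global, absolutely continuous solution, and (3) holds almost everywhere. Feedback policies and state-dependent networks are covered, since along any trajectory they are functions of time.

The only property of the network that we use is that averaging preserves the linear inequalities $x_k\le cx_j$ and $x_k\ge cx_j$. Thus

$$\min_q\ell^q_{kj}\le\ln(m_k^p/m_j^p)\le\max_q\ell^q_{kj}.\tag{4}$$

The *spread* of a profile is $\max_{p,k,j}|\ell^p_{kj}|$. A schedule *succeeds* if $x^p(t)\to e_1$ for every $p$.

**Quantal Response Equilibria (QRE).** An interior state $x$ is a QRE [18] at level $T>0$ if $u_k(x)-u_j(x)=T\ln(x_k/x_j)$ for all $k,j$. When all communities are at the same QRE, they are at rest on every network.

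## 4 Analysis: Steady States and Critical Levels

**Notation 2.** For $k\ge2$, the *critical level* of $k$ is

$$T_c(k)=\sup_{x\text{ interior, led by }k}\ \min_{j\ne k}\frac{(u_k(x)-u_j(x))^+}{\ln(x_k/x_j)}.\tag{5}$$

**Theorem 1 (Steady states).** *The critical levels are finite and satisfy $T_c(2)\ge\dots\ge T_c(n)$. The level $T_c(k)$ is positive exactly when $e_k$ is a lock-in. Moreover:*

- *for $0<T\le T_c(k)$, there is a QRE led by $k$, and every such QRE has $x_k>e^\rho x_1$;*
- *for $T>T_c(k)$, every QRE has $x_k<x_1$.*

The equilibria led by $k$ therefore disappear while their lead over technology $1$ is still bounded away from zero. This jump is the catastrophe that the mechanism exploits. For the power game with $n=2$, $\alpha=2$ and cost gap $\gamma\in(0,1)$, formula (5) becomes

$$T_c(2)=\max_{1/2<x<1}\frac{2x-1-\gamma}{\ln(x/(1-x))},$$

which is the critical value of [2].

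### 4.1 Dependence on the available alternatives

**Proposition 1.**

1. *Deleting a technology other than $1$ and $k$ does not lower the critical level of $k$. In a power game with $T_c(k)>0$, it strictly raises it.*
2. *Fix $g_1,g_2,g_3$ with $g_2(1)>g_1(0)$, and let $g_3=\dots=g_n$. As $n\to\infty$,*
$$T_c(2)=\frac{g_2(1)-g_3(0)+o(1)}{\ln n}.$$

**Remark 1 (A scalar test).** A level $T>0$ satisfies $T\le T_c(k)$ exactly when there are numbers $s$ and $b_j\in(0,s)$, $j\neq k$, with

$$s+\sum_{j\ne k}b_j\le1,\qquad g_k(s)-g_j(b_j)\ge T\ln(s/b_j).$$

For necessity, take a maximizer of (5), which exists by Lemma 2. For sufficiency, rescale the numbers to sum to one and apply (A2). For each $s$, it is best to take every $b_j$ as small as possible, so the test is one-dimensional for every $n$. In the power game with $\alpha=2$, the smallest solution is $b_j=-T\,W_0\big(-\tfrac sT e^{(\gamma_k-\gamma_j-s)/T}\big)$ whenever this is real, where $W_0$ is the principal Lambert function.

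## 5 Catastrophe Design with the Least Control

Suppose that all communities are close to a lock-in $e_k$. The mechanism has three phases.

*Phase 1: Sorting of the challengers at $T=0$.* All challengers are small, so their network effects are negligible. Technology $1$ becomes the largest challenger in every community.

*Phase 2: Loss of the lead at $T=\bar T>T_c(k)$.* Technology $1$ overtakes $k$ in every community, and it stays ahead of the other challengers. Thus it skips all intermediate technologies, even those whose own critical level exceeds $\bar T$.

*Phase 3: Hysteresis as $T\to0$.* No schedule can take the lead away from technology $1$. Removing the control, abruptly or gradually, completes its adoption.

For $\bar T>T_c(k)$ and $L\ge0$, the length of the pulse is

$$\tau_k(\bar T,L)=\frac{\ln(2+2L)}{\bar T}+\frac{2(n-1)}{\bar T-T_c(k)}\,\ln\frac{1+M/\bar T}{\rho}+\frac2\delta .\tag{6}$$

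**Theorem 2 (Catastrophe mechanism with exact threshold).** *Assume (A1) and (A2). Consider any network, any learning rates $r_p\ge1$ and any interior initial profile, with spread $L$.*

**(a)** *Let $\bar T>T_c(2)$. Every schedule that equals $\bar T$ up to time $\tau_2(\bar T,L)$ and tends to $0$ succeeds. If it vanishes after time $s$, then $x_j^p(t)\le e^{-\delta(t-s)}$ for all $p$, all $j\ge2$ and all $t\ge s$.*

**(b)** *Let $e_k$ be a lock-in. There is $R>0$, depending only on the payoffs, such that the following holds whenever $x_k^p(0)\ge e^Rx_j^p(0)$ for all $p$ and all $j\ne k$.*

- *If $\bar T>T_c(k)$, the schedule $\langle0,\bar T,0\rangle$ succeeds. Its first phase lasts $2L/\delta$. Its second lasts $\tau_k(\bar T,L')$, where $L'$ is the spread at the end of the first.*
- *If $T(t)\le T_c(k)$ for all $t$, then every community is led by $k$ at all times.*

By (b) with $k=2$, the threshold in (a) is optimal on every network whenever the game has a lock-in.

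**Properties and implementation.** In (a), the planner needs no information about the network or the number of communities, and the communities may start near different lock-ins. The next result concerns the duration of the intervention.

**Proposition 2.** *Let $N=1$ and $r_1=1$.*

1. *Let $e_k$ be a lock-in, let $R$ be as in Theorem 2(b), and suppose that $\ell_{kj}(0)=L>R$ for all $j\neq k$. No schedule that is bounded by $\bar T$ and vanishes after time $\ln(L/R)/\bar T$ succeeds.*
2. *In a cost game, suppose that $x_k(0)>x_1(0)\ge x_j(0)$ for all $j\ne k$. If a schedule $T$ succeeds, so does every schedule $T'\ge T$ that tends to $0$.*

Part 1 shows that the growth $(\ln L)/\bar T$ in (6) is optimal. In the setting of part 2, a rectangular pulse is time-optimal: if some schedule that is bounded by $\bar T$ and vanishes after time $\tau$ succeeds, then so does $\bar T\,\mathbf 1_{[0,\tau]}$.

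## 6 Conclusions

Under the ranking and scaling assumptions, the peak control needed to end a deep lock-in is determined by the static formula (5). It is the same on every averaging network, and neither feedback nor oscillating policies can reduce it. Our results do not cover payoff curves that cross or payoffs that depend on the shares of other technologies. We also do not claim that the middle term of (6) is sharp.

## Appendix A. Robustness of the Threshold

The proofs in this appendix use the lemmas of Appendix B.

### A.1 Adversarial Perturbations

Replace $u_i(m^p)$ in (2) by $u_i(m^p)+\eta_i^p(t)$, where the $\eta_i^p$ are measurable and $|\eta_i^p-\eta_j^p|\le\varepsilon$. This includes state-dependent noise and costs that vary between communities.

**Theorem 3 (Exact threshold under perturbations).** *Consider a cost game and $0\le\varepsilon<\gamma_2-\gamma_1$. Let $T_c^\varepsilon$ be the critical level of technology $2$ after $\gamma_2$ is replaced by $\gamma_2-\varepsilon$.*

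- *If $\bar T>T_c^\varepsilon$, then a pulse of height $\bar T$, whose length depends only on the game, $\varepsilon$, $\bar T$ and the initial spread, succeeds for all networks, perturbations and interior initial profiles.*
- *If $0<\bar T\le T_c^\varepsilon$, there are a constant perturbation and an open set of initial profiles from which no schedule bounded by $\bar T$ succeeds.*

For $n=2$, $N=1$ and $\alpha=2$, the sufficiency of this level is [2, Theorem 3].

*Proof.* For $k\ge2$, let $G_k$ be the game in which $\gamma_k$ is replaced by $\gamma_k-\varepsilon$. Up to relabeling the inferior technologies, $G_k$ is a cost game in which $1$ is still best.

Let $k>2$, take a state led by $k$ in $G_k$, and exchange its coordinates $2$ and $k$. This gives a state led by $2$ in $G_2$. The leader's cost changes from $\gamma_k-\varepsilon$ to $\gamma_2-\varepsilon$, and the cost attached to the other exchanged share changes from $\gamma_2$ to $\gamma_k$. No ratio in (5) decreases, so the critical level of $k$ in $G_k$ is at most $T_c^\varepsilon$.

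The perturbed log-odds $\ell^p_{kj}$, $j\ne k$, satisfy (3) for $G_k$ with "$\le$" in place of "$=$". This is all that Lemmas 3 and 4 require. Applying them to each $k\ge2$, and taking the longest of the resulting pulse lengths, proves the first claim.

For the second claim, take $\eta_2^p=\varepsilon$ and all other perturbations zero, and apply Theorem 2(b) to $G_2$. ∎

### A.2 Network Effects of Any Intensity

**Theorem 4 (Optimal universal level).** *In every power game, all critical levels are smaller than $1/(e\ln2)$, and this constant cannot be lowered. For fixed $1<\alpha\le3$, the supremum of $T_c(k)$ over $n$, $k$ and the costs is $(\alpha-1)2^{1-\alpha}$, which exceeds $1/2$ when $2<\alpha<3$.*

*Proof.* By Proposition 1, it suffices to consider $n=2$. Put $\beta=\alpha-1$ and $\gamma=\gamma_2-\gamma_1$. For $z\ge0$, let $a=1/(1+e^{-z})$, $b=1-a$ and $\varphi(z)=a^\beta-b^\beta$. Then

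$$T_c(2)=\sup_{z>0}\frac{(\varphi(z)-\gamma)^+}{z},\qquad\varphi(0)=0,\qquad\varphi'(z)=\beta\,(a^\beta b+ab^\beta).$$

We bound $\varphi'$ in three ranges.

- For $\beta\le1$, concavity gives $a^\beta b+ab^\beta=(ab)^\beta(a^{1-\beta}+b^{1-\beta})\le4^{-\beta}2^\beta=2^{-\beta}$.
- For $1\le\beta\le2$, concavity gives $a^\beta b+ab^\beta=ab(a^{\beta-1}+b^{\beta-1})\le\frac14\,2^{2-\beta}=2^{-\beta}$.
- For $\beta\ge2$, we argue as in [2]. Both $\beta a^{\beta-1}b$ and $\beta b^{\beta-1}a$ are at most $(1-1/\beta)^{\beta-1}$, which is at most $1/2$ by Bernoulli's inequality. Hence $\varphi'\le(a+b)/2=1/2$.

Since $\gamma>0$ and a positive supremum is attained (Lemma 2), we get $T_c(2)<\beta2^{-\beta}$ for $\beta\le2$, and $T_c(2)<1/2$ for $\beta\ge2$.

Conversely, $T_c(2)\ge(\varphi(z)-\gamma)/z$ for every $z>0$. Letting $\gamma\to0$ and then $z\to0$ shows that the supremum over costs is at least $\varphi'(0)=\beta2^{-\beta}$.

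Finally, $\beta2^{-\beta}$ is strictly log-concave and equals $1/2$ at $\beta=1$ and $\beta=2$. Its maximum is $1/(e\ln2)$, attained at $\beta=1/\ln2\in(1,2)$. ∎

### A.3 The Scaling Condition Cannot Be Dropped

Let $n=18$ and $N=1$. Let $g$ equal $0$ on $[0,0.21]$, equal $1$ on $[0.22,1]$, and be linear in between. Put $g_i=g-\gamma_i$, with $\gamma_1=0$, $\gamma_2=1/2$ and $\gamma_j=3/2$ for $j\ge3$. Then (A1) holds and $e_2$ is a lock-in. The state with $x_1=0.2$, $x_2=0.4$ and $x_j=0.025$ for $j\ge3$ is a QRE at level $1/(2\ln2)$. Hence $T_c(2)\ge1/(2\ln2)$.

Now hold the control at the lower level $\bar T=1/(2\ln2.5)$, from any interior state. For $j\ge3$, we have $u_j-u_1\le-1/2$. By (3), eventually $x_j<x_1$, and from then on $u_j-u_1\le-3/2$. Also $u_2-u_1\le1/2$ at all times. By (3) again,

$$\limsup_{t\to\infty} x_j/x_1\le0.4^3,\qquad\limsup_{t\to\infty} x_2/x_1\le2.5 .$$

Thus $\liminf x_1\ge1/(1+2.5+16\cdot0.064)>0.22$. Eventually $u_1=1$ and $u_2\le1/2$, so technology $1$ takes the lead. By Lemma 4, which uses only (A1), removing the control then succeeds. So under (A1) alone, the impossibility statement in Theorem 2(b) can fail.

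## Appendix B. Omitted Proofs

Fix $k\ge2$. Vectors $y,z\in\mathbb R^{n-1}$ are indexed by $j\ne k$. Inequalities between them are coordinatewise, and $\mathbf 1$ is the all-ones vector. Let $\sigma(z)$ be the state whose log-odds $\ln(\sigma_k/\sigma_j)$ equal $z_j$, and let $D(z)$ be the vector of payoff advantages of $k$ at this state:

$$\sigma_k(z)=\frac1{1+\sum_{j\neq k}e^{-z_j}},\qquad\sigma_j(z)=e^{-z_j}\sigma_k(z),\qquad D_j(z)=g_k(\sigma_k(z))-g_j(\sigma_j(z)).$$

The map $D$ is locally Lipschitz, $|D_j|\le M$, and $T_c(k)=\sup_{z>0}\min_jD_j(z)^+/z_j$.

### B.1 Omitted Proofs: Section 4

**Lemma 1.**

1. *Let $y\le z$ and $z\ge0$. If $D_j(y)\ge0$, then $D_j(y)\le D_j(z)$. In particular, $D(y)^+\le D(z)^+$. In a cost game, $D(y)\le D(z)$.*
2. *If $y_j\ge y_1$, then $D_j(y)\ge D_1(y)$.*

In part 1, the vector $y$ may have negative entries. This is what allows communities to be led by different technologies.

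*Proof.* Put $a=\sigma_k(y)$, $b=e^{-z_j}a\le a$ and $\lambda=\sigma_k(z)/a\in[1,1/a]$. Since $\sigma_j(y)\ge b$, we have $g_k(a)-g_j(b)\ge D_j(y)$. If $D_j(y)\ge0$, then (A2) gives

$$D_j(z)=g_k(\lambda a)-g_j(\lambda b)\ge g_k(a)-g_j(b)\ge D_j(y).$$

In a cost game, no sign condition is needed.

For part 2, we have $\sigma_j(y)\le\sigma_1(y)$, and so $g_j(\sigma_j(y))\le g_1(\sigma_1(y))$. ∎

**Lemma 2.** *We have $T_c(k)\le M/\rho$. If $T_c(k)>0$, there is $z^*>0$ with $D(z^*)\ge T_c(k)\,z^*$, so the supremum in (5) is attained.*

*Proof.* Suppose that $z>0$ and $D(z)\ge Tz$ with $T>0$. Then $z\le(M/T)\mathbf 1$, and $z_1>\rho$ by (1). Hence $T\le M/\rho$.

Put $z'_j=\max\{z_j,z_1\}$. If $z'_j=z_j$, which includes the case $j=1$, then Lemma 1(1) gives $D_j(z')\ge Tz'_j$. Otherwise $z'_j=z'_1$, and Lemma 1(2) gives $D_j(z')\ge D_1(z')\ge Tz'_j$.

So for each $0<T<T_c(k)$, the inequality $D(z')\ge Tz'$ has a solution in $[\rho,M/T]^{n-1}$. Let $T\uparrow T_c(k)$ and pass to a convergent subsequence. ∎

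The next lemma is the main step.

**Lemma 3 (Overtaking).** *Let $\bar T>T_c(k)$, let the initial spread be $L$, and hold the control at $\bar T$ up to time $\tau=\tau_k(\bar T,L)$. Then $x_k^p(\tau)\le x_1^p(\tau)$ for all $p$. It suffices that the $\ell^p_{kj}$, $j\ne k$, satisfy (3) with "$\le$".*

*Proof.* All times below lie in $[0,\tau]$. If $u_k(m^p)-u_j(m^p)\le\bar Tc$ from time $s$ on, then (3) and $r_p\ge1$ give

$$\ell^p_{kj}(t)\le c+\big(\ell^p_{kj}(s)-c\big)^+e^{-\bar T(t-s)}\qquad(t\ge s).\tag{7}$$

*Step 1: a sequence of bounds.* For $y\ge0$, let $F(y)=D(y)^+/\bar T$. By Lemma 1(1), $F$ preserves order. Put $B=1+M/\bar T$ and define

$$y^0=B\mathbf 1,\qquad y^{i+1}=\tfrac12\big(y^i+F(y^i)\big).$$

All these vectors are positive, and $F(y^0)\le y^0$. If $F(y^i)\le y^i$, then $y^{i+1}\le y^i$ and $F(y^{i+1})\le F(y^i)\le y^{i+1}$. Hence the sequence is nonincreasing and $F(y^i)\le y^i$ for all $i$. By Lemma 1(2) and induction, $y^i_1$ is the smallest coordinate of $y^i$.

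*Step 2: all communities obey the bounds.* Let $t_i=(\ln(1+L)+i\ln2)/\bar T$. We claim that

$$\ell^p_{kj}(t)\le y^i_j\qquad\text{for all }p,\ j\ne k\text{ and }t\ge t_i.\tag{8}$$

For $i=0$, use (7) with $s=0$ and $c=M/\bar T$. Assume (8) for $i$. By (4), the log-odds vector of every $m^p(t)$ is at most $y^i$ for $t\ge t_i$. Lemma 1(1) then gives $u_k(m^p)-u_j(m^p)\le\bar TF_j(y^i)$. For $t\ge t_{i+1}$, inequality (7) yields

$$\ell^p_{kj}(t)\le F_j(y^i)+\tfrac12\big(y^i_j-F_j(y^i)\big)=y^{i+1}_j .$$

*Step 3: the bounds shrink.* Let $\kappa=T_c(k)/\bar T<1$. By the definition of $T_c(k)$, for each $i$ there is a $j$ with $F_j(y^i)\le\kappa y^i_j$. That coordinate is multiplied by at most $(1+\kappa)/2\le e^{-(1-\kappa)/2}$, and no coordinate increases. Therefore

$$(y^i_1)^{n-1}\le\prod_{j\ne k}y^i_j\le B^{n-1}e^{-i(1-\kappa)/2}.$$

It follows that $y^i_1\le\rho$ for $i=\lceil2(n-1)\ln(B/\rho)/(1-\kappa)\rceil$. Since $\ln2<1$, formula (6) gives $t_i\le\tau-2/\delta$.

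*Step 4: the last stretch.* From time $t_i$ on, all $\ell^p_{k1}$ are at most $\rho\le1$. By (4) and (1), $u_k(m^p)-u_1(m^p)\le-\delta/2$. So $\ell^p_{k1}$ decreases at speed at least $\delta/2$ whenever it is positive, and it is nonpositive at time $\tau$. ∎

*Proof of Theorem 1.* Finiteness is part of Lemma 2. If $g_k(1)>g_1(0)$, then $D(c\mathbf 1)>0$ for large $c$, so $T_c(k)>0$. Conversely, $D_1(z)>0$ for some $z$ implies $g_k(1)>g_1(0)$.

Let $2\le l<k$. Exchanging coordinates $l$ and $k$ turns a state led by $k$ into one led by $l$. The leader's payoff function changes from $g_k$ to $g_l\ge g_k$, and that of the other exchanged share changes from $g_l$ to $g_k$. No ratio in (5) decreases, so $T_c(l)\ge T_c(k)$.

Let $0<T\le T_c(k)$, and take $z^*$ from Lemma 2. On the nonempty box $z^*\le z\le(M/T)\mathbf 1$, Lemma 1(1) gives

$$Tz^*\le D(z^*)\le D(z)\le M\mathbf 1 .$$

So $D/T$ maps the box into itself, and it has a fixed point $z$ by Brouwer's theorem. The state $\sigma(z)$ is a QRE led by $k$. Any such QRE has $u_k>u_1$, and hence $x_k>e^\rho x_1$ by (1).

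Finally, let $T>T_c(k)$. A QRE is a constant trajectory for $N=1$, so Lemma 3 gives $x_k\le x_1$. Equality would force $u_k=u_1$, contrary to (1). ∎

*Proof of Proposition 1.* For part 1, we may assume $T_c(k)>0$. Take a maximizer $x$ of (5), delete technology $l$, and multiply the other shares by $\lambda=1/(1-x_l)>1$. The remaining denominators in (5) are unchanged, and by (A2) the numerators do not decrease. In a power game, each numerator increases by $(\lambda^{\alpha-1}-1)(x_k^{\alpha-1}-x_j^{\alpha-1})>0$.

For part 2, let $\Delta=g_2(1)-g_3(0)>0$ and $s_0=\min\{s:g_2(s)\ge g_1(0)\}>0$. Let $x$ maximize (5) for $k=2$. Since $u_2(x)>u_1(x)$, we have $x_2\ge s_0$. For $j\ge3$, we have $x_j\ge x_2e^{-\Delta/T_c(2)}$. Summing over $j$ gives $(n-2)s_0e^{-\Delta/T_c(2)}\le1$. Hence $T_c(2)\le\Delta/\ln((n-2)s_0)$ for large $n$.

For the lower bound, take $z_1=\ln\ln n$ and $z_j=\ln n+\ln\ln n$ for $j\ge3$. Then $\sigma_2(z)\to1$, so $D_1(z)\to g_2(1)-g_1(0)>0$ and $D_j(z)\to\Delta$ for $j\ge3$. Thus $\min_jD_j(z)/z_j=(\Delta+o(1))/\ln n$. ∎

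### B.2 Omitted Proofs: Section 5

**Lemma 4 (Hysteresis).** *Assume only (A1), and suppose that $x_k^p(s)\le x_1^p(s)$ for all $p$. Under any schedule, these inequalities hold at all later times. If $T(t)\to0$, then $x_k^p(t)\to0$. If $T$ vanishes after time $s$, then $x_k^p(t)\le e^{-\delta(t-s)}$. It suffices that the $\ell^p_{k1}$ satisfy (3) with "$\le$".*

*Proof.* As long as $\max_p\ell^p_{k1}\le\rho$, relations (1), (3) and (4) give $\dot\ell^p_{k1}<0$ wherever $\ell^p_{k1}>0$. So all $\ell^p_{k1}$ remain nonpositive during this period, and by continuity the period never ends.

By (1) and (4), we then have $\dot\ell^p_{k1}\le r_p(-\delta+T(t)|\ell^p_{k1}|)$. Fix $H>0$. Once $T(t)$ stays below $\delta/(2H)$, the derivative is at most $-\delta/2$ wherever $\ell^p_{k1}\ge-H$. Thus $T(t)\to0$ implies $\ell^p_{k1}\to-\infty$. If $T=0$, then $\dot\ell^p_{k1}\le-\delta$. Both claims now follow from $x_k^p\le\exp(\ell^p_{k1})$. ∎

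**Lemma 5 (Barrier).** *Let $\bar T\ge0$ and $z\ge0$ satisfy $D(z)\ge\bar Tz$. Suppose that $T(t)\le\bar T$ for all $t$, and that $\ell^p_{kj}(0)\ge z_j$ for all $p$ and $j\neq k$. Then $\ell^p_{kj}(t)\ge z_j$ for all $t$.*

*Proof.* Let $h(t)=\max_{p,j}(z_j-\ell^p_{kj}(t))^+$, and work on a compact time interval. Let $y$ be the log-odds vector of $m^p(t)$. By (4), $y+h\mathbf 1\ge z$, so Lemma 1(1) gives $D_j(y+h\mathbf 1)\ge\bar Tz_j$. Since $D$ is locally Lipschitz, there is a constant $C$ such that $D_j(y)\ge\bar Tz_j-Ch$ throughout the interval.

Wherever $\ell^p_{kj}<z_j$, we have $T(t)\ell^p_{kj}\le\bar Tz_j$, and so $\dot\ell^p_{kj}\ge-r_pCh$. Consequently,

$$h(t)\le C\,\big(\max_pr_p\big)\int_0^th(s)\,ds .$$

Grönwall's inequality gives $h=0$. ∎

*Proof of Theorem 2.* (a) For every $k\ge2$, Theorem 1 gives $T_c(k)\le T_c(2)<\bar T$, and hence $\tau_k(\bar T,L)\le\tau_2(\bar T,L)$. Apply Lemma 3 and then Lemma 4 to each $k$.

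(b) Take $z^*$ from Lemma 2. Choose $R\ge\max_jz^*_j$ so large that $g_1(e^{-R})\le g_1(0)+\delta/2$.

If $T(t)\le T_c(k)$ for all $t$, then Lemma 5 gives $\ell^p_{kj}(t)\ge z^*_j>0$ for all $t$. So every community stays led by $k$.

Now let $\bar T>T_c(k)$. By Lemma 1(1), $D(R\mathbf 1)\ge D(z^*)\ge0$. Lemma 5, applied at level $0$, shows that all $\ell^p_{kj}$ stay at least $R$ during the first phase. By (4), $m_j^p\le e^{-R}$ for $j\ne k$. For $j\notin\{1,k\}$, it follows that

$$u_j(m^p)-u_1(m^p)\le g_1(e^{-R})-\delta-g_1(0)\le-\delta/2 .$$

At time $2L/\delta$, we therefore have $x_j^p\le x_1^p$ for all $p$ and all such $j$. These inequalities persist by Lemma 4. By Lemma 3, at the end of the second phase we also have $x_k^p\le x_1^p$ for all $p$. Lemma 4 now gives $x^p(t)\to e_1$. ∎

*Proof of Proposition 2.* Let $y(t)$ be the log-odds vector under the schedule $T$, so that $\dot y=D(y)-T(t)y$.

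For part 1, as long as $y\ge R\mathbf 1$, Lemma 1(1) gives $D(y)\ge0$, and hence $y_j(t)\ge Le^{-\bar Tt}$. So $y\ge R\mathbf 1$ up to time $\ln(L/R)/\bar T$. If the control vanishes from then on, Lemma 5 keeps $y\ge R\mathbf 1$ forever.

For part 2, suppose that $T'$ does not succeed, and let $y'(t)$ be its log-odds vector. By Lemma 4, the share of technology $1$ stays at least as large as that of every $j\ne k$. It never reaches the share of $k$, since otherwise $T'$ would succeed by the same lemma. Thus $y'(t)>0$ for all $t$.

Let $h=\max_j(y'_j-y_j)^+$. Since $y+h\mathbf 1\ge y'>0$ and the game is a cost game, Lemma 1(1) gives $D_j(y')\le D_j(y+h\mathbf 1)\le D_j(y)+Ch$ on each compact time interval. Wherever $y'_j>y_j$, we have $Ty_j\le T'y'_j$, and so $\dot y'_j-\dot y_j\le Ch$. Grönwall's inequality gives $h=0$. Hence $y\ge y'>0$ at all times, and $T$ does not succeed either. ∎
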